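# Sequential Communication Cost of Single-Index Regression on Many Machines: Sharp Exponents and a Gap Between Two and Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-index model can be estimated at a univariate rate, but this does not mean that it can be communicated at a univariate cost. We consider $m$ machines with $n$ observations each, a uniform design on $[0,1]^p$ with $p$ fixed, Gaussian noise, and an $\alpha$-Hölder link. Each machine speaks once and may read all earlier messages. Put $N=mn$ and $K=N^{1/(2\alpha+1)}$, and let $m$ exceed $K$ by a polynomial factor. We prove that, up to logarithmic factors in cost and risk, the number of bits per machine needed to attain the centralized minimax rate is

$$\max\Big\{\min(n,K),\ \min\big(K^{p-1},\ \sqrt{nK^{p-2}},\ nK^{-p/(2p-1)}\big)\Big\}.$$

The first term is the cost when the index is known. The second is the cost of finding it, and its three parts correspond to three different protocols. Three rounds always suffice. For $p\ge3$ and $n$ polynomially between $K^{p-1+1/(2p-1)}$ and $K^p$, two rounds cost polynomially more. The lower bounds combine a stopping argument for the posterior distribution with two inequalities for the Radon transform.

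**Keywords:** Distributed single-index model, Communication lower bound, Sequential interaction, Radon transform

**Mathematics Subject Classification (2020):** 62G08, 62C20, 68Q11

## 1 Introduction

When a dataset is spread over many machines, a statistical method must be judged by what it transmits as well as by its accuracy. Suppose that $m$ machines each hold $n$ independent observations from the single-index model

$$Y=F(X)+\varepsilon,\qquad F(x)=f(b^\top x),\qquad \|b\|=1, \tag{1}$$

where both $b\in\mathbb R^p$ and $f$ are unknown. For a link of smoothness $\alpha$, the pooled sample of size $N=mn$ gives squared error $N^{-2\alpha/(2\alpha+1)}$, whatever the value of $p$ (Gaïffas and Lecué, 2007). This amounts to estimating $K=N^{1/(2\alpha+1)}$ coefficients.

The manuscript *Optimal Distributed Nonparametric Regression with a Single Index*, cited below as ODNR, pursues this rate in two stages. It aggregates local sufficient dimension reduction estimates of $b$, broadcasts the result, and then smooths along the estimated direction. Its index stage costs only $p$ numbers per machine. Its guarantee concerns a fixed link whose direction every machine can estimate, and requires $m\lesssim K$. We ask how little communication is possible when there are more machines and the rate must hold uniformly over the links.

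For a known index the answer is available. Following Zhu and Lafferty (2018), Szabó and van Zanten (2020) and Zaman and Szabó (2022), Yuan et al. (2025) determined the rates of sequential protocols for univariate regression at all local sample sizes. Up to logarithms, the centralized rate costs $\min(n,K)$ bits per machine.

For unknown structure, the closest result is the analysis of block-sparse means by Acharya et al. (2022b), which is related to the hide-and-seek problem of Shamir (2014). If the $K^{p-1}$ distinguishable directions are regarded as independent blocks of $K$ coefficients, that result suggests a cost of $K^{p-1}$. In regression, however, all directions are seen through the same $n$ observations. We show that the block prediction is correct for $n\ge K^p$, and that for $p\ge3$ it can be beaten when $n$ is polynomially smaller.

Our contribution has three parts. They concern a uniform design, Gaussian noise and protocols in which each machine speaks once, and they hold up to logarithmic factors.

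1. For $m\ge K$ we construct a three-round protocol with the cost displayed in the abstract (Theorem 4.1). In one regime, raw observations from some machines tell the others which linear statistics to report. In another, machines report only observations in small, publicly chosen boxes.
2. For $m$ polynomially larger than $K$, no sequential protocol does better, even with $m$ rounds (Theorem 4.2(i)).
3. In the same range, two rounds are polynomially worse whenever $\sqrt{nK^{p-2}}$ is polynomially smaller than the other two search terms and $p\ge3$ (Theorem 4.2(ii)).

Several ingredients come from earlier work. Acharya et al. (2022a) bounded the testing information in a message through what previous messages reveal about the perturbation. The sub-Gaussian channel bound and its use with the van Trees inequality follow Barnes et al. (2020). Shared random projections appear in distributed testing in Szabó et al. (2023). Our geometric inequality (8) is a version, with a logarithmic loss, of the endpoint Radon transform estimate of Oberlin and Stein (1982). We prove it by a multilinear expansion of the kind used by Christ (1984). That this inequality governs the communication cost, and that a protocol attains the resulting exponent, appears to be new.

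Section 2 introduces the tools, Section 3 describes the protocol, and Section 4 states the results. Section 5 evaluates the exponents in an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Write $\lambda=\log N$. Constants $c,C$ depend only on $p$ and $\alpha$, and $N$ is assumed large. The notation $x\lessapprox y$ means $x\le C\lambda^Cy$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Throughout, $X$ is uniform on $[0,1]^p$, the noise is standard normal, and $|F|\le1$. Note that $K/N=K^{-2\alpha}$.

### 2.1 Sequential Protocols

In a *sequential protocol*, machine $k$ sends one message $Z_k\in\{0,1\}^B$. It is a possibly randomized function of the machine's data, the earlier messages $Z^{k-1}=(Z_1,\dots,Z_{k-1})$, and a public random seed. Reading earlier messages is free. The server computes $\widehat F$ from $Z^m$ and the seed.

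The protocol has *$R$ rounds* if the machines are divided in advance into $R$ consecutive groups, and no message depends on another message from its own group.

### 2.2 Windowed Fourier Coefficients

Call a smooth compactly supported function *Gevrey* if its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. Fix a Gevrey function $w$ with values in $[0,1]$, supported in $[1/8,7/8]^p$ and equal to one on $[1/4,3/4]^p$.

For an axis-parallel box $Q\subset[0,1]^p$, let $T_Q$ be the coordinatewise increasing affine map of $Q$ onto $[0,1]^p$. Put $w_Q=w\circ T_Q$, and call $T_Q^{-1}[1/4,3/4]^p$ the *core* of $Q$. The functions

$$e_{Q,\omega}(x)=|Q|^{-1/2}\exp(2\pi i\,\omega^\top T_Qx),\qquad \omega\in\mathbb Z^p,$$

form an orthonormal basis of $L^2(Q)$. Each observation gives an unbiased estimate

$$\xi_Q(\omega)=Yw_Q(X)\overline{e_{Q,\omega}(X)}$$

of the Fourier coefficient $c_Q(\omega)$ of $Fw_Q$. The *energy* of a set of frequencies is the sum of $|c_Q(\omega)|^2$ over that set.

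The function $F\circ T_Q^{-1}$ is again single-index, with a unit index $b_Q$. Homothetic boxes have the same $b_Q$. Integrating by parts $j$ times along the component of $\omega$ orthogonal to $b_Q$ differentiates only the window. Optimizing over $j$ gives

$$|c_Q(\omega)|\le C\exp\{-c\,\mathrm{dist}(\omega,\mathbb Rb_Q)^{1/2}\}. \tag{2}$$

Put $W=\lambda^3$. For $1\le\ell\le K$, define the *band* $A_\ell=\{\omega:\ell\le\|\omega\|<8\ell\}$. Let $\mathcal N_\ell$ be a maximal $1/\ell$-separated subset of the unit sphere, so that $\#\mathcal N_\ell\le C\ell^{p-1}$. The *tube* of $u\in\mathcal N_\ell$ consists of the frequencies in $A_\ell$ within distance $W$ of $\mathbb Ru$. It has $\lessapprox\ell$ elements. We call $u$ *correct* if it is within $1/\ell$ of $b_Q$ or $-b_Q$.

### 2.3 Energy Estimates

An estimate $\widehat e$ of an energy $e$ has *resolution* $\delta$ if

$$\Pr(e/4-\delta\le\widehat e\le4e+\delta)\ge3/4.$$

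**Lemma 2.1.** *Fix a set of $D$ frequencies. Let $\bar\xi,\bar\xi'\in\mathbb C^D$ be the averages of $\xi_Q$ over disjoint samples of sizes $S$ and $S'$.*

*(i) The cross estimate $\mathrm{Re}\langle\bar\xi,\bar\xi'\rangle$ has resolution $4\{1/S+1/S'+\sqrt{D/(SS')}\}$.*

*(ii) For independent uniform sign vectors $g_1,\dots,g_{64}$, the sketch estimate $\frac1{64}\sum_j|\langle\bar\xi,g_j\rangle|^2$ has resolution $48D/S$.*

To *select* from a list of directions, we compute $\lceil\lambda^2\rceil$ independent estimates of each tube's energy and take the direction with the largest median.

**Lemma 2.2.** *Suppose that the list contains a correct direction, the estimates have resolution $\delta\ge N^{-2}$, and $A_\ell$ has energy at least $10\delta$. Except with negligible probability, the selected line makes an angle of at most $\pi W/\ell$ with $\mathbb Rb_Q$.*

## 3 Distributed Estimation

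Define

$$B_1=K^{p-1},\qquad B_2=\sqrt{nK^{p-2}},\qquad B_3=nK^{-p/(2p-1)},$$

$$B_*=\max\{\min(n,K),\ \min(B_1,B_2,B_3)\}. \tag{3}$$

Assume $m\ge K$, and divide the machines evenly among three rounds.

Let $\mathcal Q$ consist of all products of $p$ intervals of the form $[0,2^{-j}]$ or $[1-2^{-j},1]$, with $0\le j\le\log_2N$. There are $O(\lambda^p)$ such boxes, and their cores cover $[1/N,1-1/N]^p$.

### 3.1 Three Searches for the Index

For each $Q\in\mathcal Q$ and each level $L\in\{1,2,4,\dots\}$ with $L\le K$, we select a direction $\widehat u_{Q,L}\in\mathcal N_L$. All pairs $(Q,L)$ are handled in parallel by concatenating messages. The machines assigned to a task are split evenly into $O(\lambda^2)$ subgroups, which supply the independent samples required in Section 2.3.

**Search I: random projections.** For every $u\in\mathcal N_L$, each first-round machine sends the inner products of its local average of $\xi_Q$ on the tube with 64 public sign vectors. Different subgroups use independent sign vectors. The server selects using sketch estimates.

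**Search II: projections chosen from raw data.** Each first-round machine sends its first $\lceil B_2\rceil$ observations. These determine the vectors $\bar\xi$ for every tube at once.

Next split $\mathcal N_L$ and the second-round machines evenly into $\lceil K^{p-1}/B_2\rceil$ corresponding parts. For each tube in its part, a machine sends the inner product of $\bar\xi$ with its own local average. The server selects using cross estimates.

**Search III: localization.** Put $r=K^{-1/(2p-1)}$. The first round produces a shortlist of directions. If $Lr\le W$, the shortlist is all of $\mathcal N_L$.

Otherwise, work in the coordinates given by $T_Q$. Consider the $J\asymp r^{-p}$ cubes of side $r$ that are centered on $(r/4)\mathbb Z^p$ and contained in $[0,1]^p$. Call their preimages the *sub-boxes* of $Q$. For every $s\in\{1,2,4,\dots\}$ with $s\le J$, do the following.

1. Split the first-round machines evenly into $s$ groups. Assign $\lceil\lambda^2\rceil$ independent uniformly random sub-boxes to each group.
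2. Each machine sends its observations in each assigned sub-box, up to $2nr^p+\lambda^2$ of them.
3. For each assigned sub-box, the server selects from $\mathcal N_{Lr/2}$ using cross estimates. It adds to the shortlist all $u\in\mathcal N_L$ within angle $8W/(Lr)$ of the selected line.

The second round applies Search I to the shortlist only. The allocation over dyadic $s$ is Levin's work-investment device from property testing (see Goldreich, 2017).

### 3.2 Estimation of the Regression Function

For each $Q\in\mathcal Q$, set

$$\Omega_Q=\{0\}\cup\bigcup_L\{\omega:\ L\le\|\omega\|<2L,\ \mathrm{dist}(\omega,\mathbb R\widehat u_{Q,L})\le8W\}.$$

This set has $\lessapprox K$ elements. The third-round machines send their local averages of $\xi_Q(\omega)$ for $\omega\in\Omega_Q$. The server pools them and forms

$$\widehat F_Q=\mathrm{Re}\sum_{\omega\in\Omega_Q}\bar\xi_Q(\omega)e_{Q,\omega}.$$

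It puts $\widehat F(x)=\widehat F_Q(x)$ for the first box whose core contains $x$, and $\widehat F(x)=0$ if there is no such box.

### 3.3 Algorithm and Communication Cost

**Algorithm 1.**

1. If $n\le K$, transmit all observations, and let the server carry out Search I and Section 3.2 itself.
2. If $n>K$, run Search I, II or III according to whether $B_1$, $B_2$ or $B_3$ is smallest. Then run Section 3.2.

Searches I and II send $\lessapprox B_1$ and $\lessapprox B_2$ numbers per machine. The first round of Search III sends $\lessapprox B_3+1$ numbers. It examines $\lessapprox r^{-p}$ sub-boxes, each of which adds $\lessapprox r^{-(p-1)}$ directions. The shortlist therefore has size $\lessapprox r^{-(2p-1)}=K$, and this bound also holds when $Lr\le W$. The last round sends $\lessapprox K$ numbers.

Each number is clipped at a large power of $N$ and rounded to $O(\lambda)$ bits. Outside an event of negligible probability, every energy or coefficient estimate is Lipschitz in the transmitted numbers, with a constant polynomial in $N$. Rounding thus changes it by at most $N^{-10}$, which is absorbed in the bounds below. The total cost is $\lessapprox B_*$ bits per machine.

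## 4 Theoretical Properties

### 4.1 Regularity Conditions

**Assumption 4.1 (Sampling).** The dimension $p\ge2$ is fixed. The observations are i.i.d., $X$ is uniform on $[0,1]^p$, and $\varepsilon\sim N(0,1)$ is independent of $X$.

**Assumption 4.2 (Smoothness).** The exponent $\alpha>0$ is fixed and known. The function $F$ belongs to the class $\mathcal F$ of functions (1) with Hölder norm $\|f\|_{C^\alpha(\mathbb R)}\le1$.

The *risk* of a protocol is $\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|^2_{L^2([0,1]^p)}$.

### 4.2 Convergence of the Three-Round Estimator

**Theorem 4.1 (Upper bound).** *Under Assumptions 4.1 and 4.2, let $m\ge K$ and let $N$ be sufficiently large. Algorithm 1 uses at most three rounds and $\lambda^CB_*$ bits per machine, and its risk is at most $\lambda^CN^{-2\alpha/(2\alpha+1)}$.*

### 4.3 Lower Bounds

Let $B_{**}=\max\{\min(n,K),\min(B_1,B_3)\}$, which is (3) with $B_2$ omitted.

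**Theorem 4.2 (Lower bounds).** *Under Assumptions 4.1 and 4.2, there are $c,C>0$ such that the following holds for sufficiently large $N$. Let $\Lambda\ge\lambda^C$ and $m\ge\Lambda K$. The risk is at least*

$$\Lambda^c\,N^{-2\alpha/(2\alpha+1)}$$

*(i) for every sequential protocol with $1\le B\le B_*/\Lambda$;*

*(ii) for every two-round protocol with $1\le B\le B_{**}/\Lambda$.*

**Remark 4.1 (Five regimes).** Let $n\asymp K^\beta$ with $0<\beta<2\alpha$, so that $m/K$ grows polynomially. For $p\ge3$, the two theorems give the following costs.

| Range of $\beta$ | Cost $B_*$ | Dominant task |
|---|---|---|
| $\beta\le1$ | $n$ | Sending all data |
| $1\le\beta\le1+\frac p{2p-1}$ | $K$ | Estimating the link |
| $1+\frac p{2p-1}\le\beta\le p-1+\frac1{2p-1}$ | $nK^{-p/(2p-1)}$ | Search III |
| $p-1+\frac1{2p-1}\le\beta\le p$ | $\sqrt{nK^{p-2}}$ | Search II |
| $\beta\ge p$ | $K^{p-1}$ | Search I |

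In the interior of the fourth regime, $B_{**}/B_*$ is a positive power of $N$. Three rounds are then necessary and sufficient for the optimal exponent. For $p=2$ we always have $B_*=\min(n,K)$, so the unknown index costs at most logarithmic factors.

**Remark 4.2 (A single prediction).** Suppose $n>K$ and $B\le\min(B_1,B_2,B_3)/\Lambda$. The proof of part (i) applies even if a uniformly random test point is announced in advance and only the value of $F$ there is requested. The search cost is therefore not caused by asking the server to store the whole function.

**Remark 4.3 (Comparison with ODNR).** Theorem 4.2 does not contradict a guarantee for a fixed link, because its difficult links oscillate more rapidly as $N$ grows. It limits uniform extensions of such a guarantee. In the last three regimes, a sequential index stage using $O(p)$ numbers per machine cannot work for all Hölder links, whichever dimension reduction method it uses.

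## 5 Numerical Illustration

For $p=3$ and $\alpha=2$, the table lists exact exponents of $N$ obtained from the theorems. No simulation is involved.

| Local size $n$ | Known index | Optimal sequential cost | Two-round lower bound |
|---|---|---|---|
| 0.30 | 0.20 | 0.20 | 0.20 |
| 0.40 | 0.20 | 0.28 | 0.28 |
| 0.50 | 0.20 | 0.35 | 0.38 |
| 0.55 | 0.20 | 0.375 | 0.40 |
| 0.70 | 0.20 | 0.40 | 0.40 |

## 6 Conclusions

For a uniform design, Gaussian noise and polynomially more than $N^{1/(2\alpha+1)}$ machines, we have determined the sequential communication cost of the single-index rate up to logarithms. When $p\ge3$, finding the index can cost polynomially more than estimating the link. The best way to find it changes twice as the local sample size grows.

**Limitations and future directions.** The lower bounds require each message to be computed from fresh data. They cover machines that speak a fixed number of times using disjoint equal parts of their samples, since each part can be treated as a machine. They do not cover repeated use of the same observations, which occurs in ODNR. We also do not treat $m<K$, unknown designs, or multiple indices.

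## References

Acharya, J., Canonne, C. L., Liu, Y., Sun, Z., and Tyagi, H. (2022a). Interactive inference under information constraints. *IEEE Transactions on Information Theory*, 68. arXiv:2007.10976.

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022b). The role of interactivity in structured estimation. *Conference on Learning Theory*, 1328–1355.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Christ, M. (1984). Estimates for the $k$-plane transform. *Indiana University Mathematics Journal*, 33, 891–910.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, 1, 538–573.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

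Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Oberlin, D. M. and Stein, E. M. (1982). Mapping properties of the Radon transform. *Indiana University Mathematics Journal*, 31, 641–650.

ODNR. *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing*. Manuscript.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 60–72.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems*, 27.

Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48.

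Szabó, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*, 51.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.

Yuan, D., Guo, T., and Huang, Z. (2025). Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.

Zaman, A. and Szabó, B. (2022). Distributed nonparametric estimation under communication constraints. arXiv:2204.10373.

Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. *International Conference on Machine Learning*. arXiv:1803.01302.

## A Technical Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Orthonormality and $\mathbb E[Y^2\mid X]\le2$ give $\mathbb E|\langle\xi_Q,v\rangle|^2\le2\|v\|^2$ for all $v\in\mathbb C^D$. Hence the cross estimate has mean $e$ and variance at most

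$$2e(1/S+1/S')+4D/(SS').$$

Twice its standard deviation is at most $e/2$ plus the stated resolution. Chebyshev's inequality proves (i).

For a uniform sign vector $g$, the variable $|\langle v,g\rangle|^2$ has mean $\|v\|^2$ and variance at most $2\|v\|^4$. With probability at least $7/8$, the sketch estimate therefore lies between $\|\bar\xi\|^2/2$ and $3\|\bar\xi\|^2/2$. By Markov's inequality, $\|\bar\xi-\mathbb E\bar\xi\|^2\le16D/S$ with probability at least $7/8$. On both events,

$$e/4-8D/S\le\widehat e\le3e+48D/S.\qquad\square$$

*Proof of Lemma 2.2.* By Hoeffding's inequality and a union bound, all medians satisfy the resolution inequalities except with negligible probability.

A frequency in $A_\ell$ outside the tube of a correct direction is at distance at least $W-8$ from $\mathbb Rb_Q$. By (2), that tube contains all but a negligible part of the band's energy. Its median is thus at least $1.4\delta$, so the selected tube has energy at least $\delta/10$.

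By (2) again, the selected tube contains a frequency within distance $W$ of $\mathbb Rb_Q$. This frequency has norm at least $\ell$, so it makes an angle of at most $\pi W/(2\ell)$ with each of the two lines. $\square$

### A.2 Proof of Theorem 4.1

The cost was bounded in Section 3.3. Call $(Q,L)$ *active* if the shell $\{L\le\|\omega\|<2L\}$ has energy at least $E=\lambda^{C_1}K/N$, where $C_1$ is sufficiently large. We first show that, except with negligible probability, every active pair satisfies

$$\angle(\mathbb R\widehat u_{Q,L},\mathbb Rb_Q)\le\pi W/L. \tag{4}$$

**Step 1: Searches I and II.** In Search I we have $D\lessapprox K$ and $N\lessapprox S$. The resolution is $\lessapprox K/N$, and Lemma 2.2 gives (4).

Search II is used when $B_2\le\min(B_1,B_3)$. Since $B_3\le nK^{-1/2}$, this implies $K^{p-1}\le n\le K^p$. Consequently

$$n/K\le B_2\le n,\qquad 1\le K^{p-1}/B_2\le\sqrt K.$$

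There are thus enough observations and machines for the prescribed allocation. The sample sizes satisfy $mB_2\lessapprox S$ and $NB_2/K^{p-1}\lessapprox S'$. Therefore

$$\frac1S+\frac1{S'}\lessapprox\frac KN,\qquad \frac D{SS'}\lessapprox\frac{nK^p}{N^2B_2^2}=\frac{K^2}{N^2}.$$

The resolution is again $\lessapprox K/N$, which gives (4).

**Step 2: Energy in the sub-boxes.** For Search III, Step 1 shows that it suffices to put a correct direction on the shortlist. We may assume $Lr>W$. Let $E_{Q'}$ be the energy of the band $A_{Lr/2}$ for the sub-box $Q'$. We claim that an active pair satisfies

$$\sum_{Q'}E_{Q'}\ge E/2. \tag{5}$$

Take a nonnegative Gevrey function $\chi$, supported in $[-1,1]^p$, whose integer translates sum to one. To the sub-box with rescaled center $rz/4$, attach

$$\chi_{Q'}(x)=w_Q(x)\,\chi(4T_Qx/r-z).$$

These functions sum to $w_Q$, and each is supported in the core of its sub-box. Hence $Fw_Q=\sum_{Q'}\chi_{Q'}Fw_{Q'}$. Integration by parts gives

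$$\Big|\int\chi_{Q'}e_{Q',\omega'}\overline{e_{Q,\omega}}\Big|\le C\exp(-c\|r\omega-\omega'\|^{1/2}).$$

If $\omega$ lies in the shell and $\omega'\notin A_{Lr/2}$, then $\|r\omega-\omega'\|\ge W/2$. Since $|c_{Q'}(\omega')|\le1$, all such terms together make a negligible contribution to the coefficients in the shell.

What remains is $\sum_{Q'}\chi_{Q'}h_{Q'}$, where $h_{Q'}$ is the projection of $Fw_{Q'}$ onto its band. Because $\sum\chi_{Q'}\le1$, its squared norm is at most $\sum E_{Q'}$. Bessel's inequality proves (5).

**Step 3: Success of Search III.** By (5), there is an $i\le J$ such that the $i$-th largest $E_{Q'}$ is at least $E/\{2i(1+\log J)\}$. Choose a dyadic $s\in(J/(2i),J/i]$. At least a fraction $1/(2s)$ of the sub-boxes then satisfy

$$E_{Q'}\ge c\,s\,r^pE/\lambda. \tag{6}$$

One of them is among the $s\lceil\lambda^2\rceil$ sampled sub-boxes, except with negligible probability.

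Since $s\le CK^{2/3}$ and $m\ge K$, the group assigned to that sub-box supplies sample sizes with $N/s\lessapprox\min(S,S')$. Observations outside the sub-box contribute zero to $\xi_{Q'}$ and need not be sent. The cap on the number sent is exceeded with negligible probability. The tubes have size $\lessapprox Kr$, so the resolution is

$$\lessapprox \frac{s\sqrt{Kr}}N=s\,r^p\,\frac KN.$$

For large $C_1$, (6) allows us to apply Lemma 2.2. The selected line is within angle $2\pi W/(Lr)$ of $\mathbb Rb_{Q'}=\mathbb Rb_Q$. The shortlist therefore contains a correct element of $\mathcal N_L$, and (4) follows.

**Step 4: The risk.** By (4), $\Omega_Q$ contains every frequency of an active shell within distance $W$ of $\mathbb Rb_Q$. The omitted energy in active shells is negligible by (2). The inactive shells have total energy at most $C\lambda E$.

The function $(Fw_Q)\circ T_Q^{-1}$ has a periodic extension with bounded $C^\alpha$ norm. By Jackson's theorem, the energy at $\|\omega\|\ge K$ is at most $CK^{-2\alpha}$.

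The third round uses fresh data, so its variance contribution is at most $C\#\Omega_Q/N$. On the exceptional event the omitted energy is at most one. Thus $\mathbb E\|\widehat F_Q-Fw_Q\|^2_{L^2(Q)}\lessapprox K/N$. Summing over $\mathcal Q$, and adding $2p/N$ for the uncovered boundary region, proves the theorem. $\square$

### A.3 Auxiliary Results for the Lower Bounds

Fix a nonzero smooth function $\psi$ with $|\psi|\le1$ that is the $p$-th derivative of a smooth function supported in $(0,1)$. For an integer $L$ with $2\sqrt p\le L\le N$, put

$$\phi_b(x)=\big(\psi(Lb^\top x-j)\big)_{|j|\le\sqrt pL+1},\qquad F_{b,\sigma}=a\,\sigma^\top\phi_b,\qquad a=c_0L^{-\alpha}.$$

The coordinates of $\phi_b$ have disjoint supports. For small $c_0$ and $\|\sigma\|_\infty\le1$, we have $F_{b,\sigma}\in\mathcal F$ and $|F_{b,\sigma}|\le a$.

The matrix $G_b=\int_{[0,1]^p}\phi_b\phi_b^\top$ is diagonal. Integrating first over a coordinate with $|b_i|\ge p^{-1/2}$ shows that $\|G_b\|\le C/L$ and $\mathrm{tr}\,G_b\ge c$.

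Below, $db$ is the uniform probability measure on the sphere, and $\mathbb E_0$ is expectation under $F=0$.

**Lemma A.1 (Radon inequalities).** *For $g\in L^2([0,1]^p)$,*

$$\int\Big\|\int g\phi_b\Big\|^2db\le CL^{-p}\|g\|_2^2. \tag{7}$$

*If $0\le h_b\le1$ and $\int_{\mathbb R}h_b\le1/L$ for every $b$, then $\rho(x)=\int h_b(b^\top x)\,db$ satisfies*

$$\int_{[0,1]^p}\rho^p\le CL^{-p}\log L. \tag{8}$$

*Proof.* Fix $b$ and a unit vector $v$, and let $h(t)=\sum_jv_j\psi(Lt-j)$. Then $\widehat h(\tau)=L^{-1}\widehat\psi(\tau/L)V(\tau/L)$, where $V(\tau)=\sum_jv_je^{-ij\tau}$. The function $|\widehat\psi(\tau)|^2|\tau|^{1-p}$ is bounded and rapidly decreasing. Parseval's identity on each period of $V$ gives

$$\int|\widehat h(\tau)|^2|\tau|^{1-p}d\tau\le CL^{-p}.$$

By Fourier inversion and Cauchy–Schwarz,

$$\Big|\int g(x)h(b^\top x)dx\Big|^2\le CL^{-p}\int|\widehat g(\tau b)|^2|\tau|^{p-1}d\tau.$$

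Maximize over $v$ and integrate over $b$. Polar coordinates and Plancherel's theorem give (7).

For (8), expand the power using independent directions $b_1,\dots,b_p$, and put $\Delta=|\det(b_1,\dots,b_p)|$. A linear change of variables yields

$$\int_{[0,1]^p}\prod_{i=1}^ph_{b_i}(b_i^\top x)\,dx\le\min(1,L^{-p}/\Delta).$$

The variable $\Delta$ is the product of the independent distances from $b_i$ to the span of its predecessors. The last distance is below $t$ with probability at most $Ct$. The others have integrable reciprocals, because the relevant codimension is at least two. Hence $\Pr(\Delta\le t)\le Ct$, and integrating this tail bound gives (8). $\square$

**Lemma A.2 (Three standard bounds).**

*(i) Let $y\sim N(0,\mathrm{Id}_n)$, and let $Z$ be a randomized $B$-bit function of $y$. If $\Phi$ is an $A$-Lipschitz map into a Hilbert space, then $\mathbb E\|\mathbb E[\Phi(y)\mid Z]-\mathbb E\Phi(y)\|^2\le2A^2B$.*

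*(ii) For i.i.d. Hilbert space vectors with $\|v_i\|^2\le t$,*

$$\mathbb E\Big\|\sum_{i\le n}v_i\otimes v_i\Big\|\le2n\|\mathbb Ev_1\otimes v_1\|+8t\log(2n).$$

*(iii) Let $\pi_0$ be uniform on sign vectors, and suppose $\mathrm{KL}(\pi\|\pi_0)\le H$ with $H\ge1$. Then $\|\mathbb E_\pi\sigma\|^2\le2H$ and $\|\mathbb E_\pi\sigma\sigma^\top-\mathrm{Id}\|_F\le CH$.*

*Proof.* (i) By Gaussian concentration, every unit projection of $\Phi-\mathbb E\Phi$ is sub-Gaussian with variance proxy $A^2$. The law of $y$ given $Z=z$ has density at most $1/\Pr(Z=z)$ relative to the law of $y$. Thus the squared norm of the conditional mean is at most $2A^2\log\{1/\Pr(Z=z)\}$. Now average over $z$.

(ii) This is the argument of Rudelson (1999). For symmetric matrices $M_i$ of size $d$ and independent signs $\eta_i$, one has $\mathbb E\|\sum\eta_iM_i\|\le\{2\log(2d)\|\sum M_i^2\|\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Symmetrize and apply this in the span of the $v_i$. The expectation $x$ in question then satisfies $x\le n\|\mathbb Ev_1\otimes v_1\|+\{8tx\log(2n)\}^{1/2}$, which implies the claim.

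(iii) Use $\mathbb E_\pi g\le H+\log\mathbb E_{\pi_0}e^g$. Taking $g=(\mathbb E_\pi\sigma)^\top\sigma$ gives the first bound. For the second, take $g=c(\sigma^\top M\sigma-\mathrm{tr}M)$ with $\|M\|_F=1$. The Hanson–Wright inequality gives $\mathbb E_{\pi_0}e^g\le2$ for small $c$ (Rudelson and Vershynin, 2013). $\square$

In the next two lemmas, $Z$ is a $B$-bit message from one machine and $q_F$ is its law under $F$. Note that the operator in Lemma A.2(ii) has the same norm as the Gram matrix of the $v_i$.

**Lemma A.3 (Information about the link).** *Suppose $na^2\le\lambda^{-2}$ and $H\ge1$. For $b$ in a measurable set $\mathcal A$, let $\pi_b$ satisfy $\mathrm{KL}(\pi_b\|\pi_0)\le H$. Then*

$$\int_{\mathcal A}\mathbb E_{\sigma\sim\pi_b}\,\chi^2(q_{F_{b,\sigma}}\|q_0)\,db\le CBa^2(HnL^{-p}+\lambda)+Ce^{-c\lambda^2}.$$

*Proof.* Let $y$ be the vector of responses, and put $\mu=(F_{b,\sigma}(X_i))_{i\le n}$. The likelihood ratio of the sample is $\mathcal L_\mu(y)=\exp(\mu^\top y-\|\mu\|^2/2)$, and

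$$\chi^2(q_{F_{b,\sigma}}\|q_0)=\mathbb E_0\big(\mathbb E_0[\mathcal L_\mu-1\mid Z]\big)^2.$$

Conditioning also on the design can only increase this quantity.

Split $\mathcal L_\mu=\min(\mathcal L_\mu,2)+(\mathcal L_\mu-2)_+$, and center both parts given the design. Since $\|\mu\|^2\le\lambda^{-2}$, the second part has second moment at most $Ce^{-c\lambda^2}$.

Regard the first part as a map from $y$ into $L^2(\varpi)$, where $\varpi=\mathbf 1_{\mathcal A}\,db\,\pi_b(d\sigma)$. Each coordinate changes by at most $2|\mu^\top(y-y')|$ between $y$ and $y'$. Its squared Lipschitz constant is therefore at most $4\|\int\mu\mu^\top d\varpi\|$.

The last matrix is the Gram matrix of the vectors $v(X_i)=(F_{b,\sigma}(X_i))_{b,\sigma}\in L^2(\varpi)$. They satisfy $\|v\|^2\le a^2$. By (7) and Lemma A.2(iii),

$$\|\mathbb Ev\otimes v\|=\sup_{\|g\|_2=1}\int\Big(\int gF_{b,\sigma}\Big)^2d\varpi\le CHa^2L^{-p}.$$

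Parts (i) and (ii) of Lemma A.2 finish the proof. $\square$

**Lemma A.4 (Information in prescribed statistics).** *Put $\mathbf s_b=\mathbb E_0[\sum_iY_i\phi_b(X_i)\mid Z]$. Let $\Xi_b$ be nonrandom positive semidefinite matrices with $\|\Xi_b\|\le\kappa$ and $\mathrm{tr}\,\Xi_b\le\kappa'$. Then*

$$\int\mathbb E_0[\mathbf s_b^\top\Xi_b\mathbf s_b]\,db\le CB\Big\{\frac{\kappa n}{L^p}+\frac{\kappa'\lambda}L\Big(\frac nB\Big)^{1/p}\Big\}.$$

*Proof.* Let $v(x)=(\Xi_b^{1/2}\phi_b(x))_b$, a vector-valued element of $L^2(db)$. The left side equals

$$\mathbb E_0\Big\|\mathbb E_0\Big[\sum_iY_iv(X_i)\,\Big|\,Z\Big]\Big\|^2.$$

By (7), $\|\mathbb Ev\otimes v\|\le C\kappa L^{-p}$. Because the supports are disjoint, $\|v(x)\|^2=\kappa'\rho(x)$, where $\rho$ is as in (8) with

$$h_b(u)=\frac1{\kappa'}\sum_j(\Xi_b)_{jj}\,\psi^2(Lu-j).$$

Put $t=(n/B)^{1/p}$, and split the sum according to whether $\rho(X_i)\le t/L$.

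For the terms with $\rho(X_i)\le t/L$, condition on the design and use Lemma A.2(i) and (ii). They contribute at most $CB(\kappa nL^{-p}+\kappa't\lambda/L)$.

For the other terms, remove the conditioning on $Z$ by Jensen's inequality. By (8), they contribute at most a constant times

$$n\kappa'\int\rho\,\mathbf 1\{\rho>t/L\}\le n\kappa'(L/t)^{p-1}\int\rho^p\le C\kappa'Bt\lambda/L.\qquad\square$$

### A.4 Proof of Theorem 4.2

Put $\gamma=\Lambda^{c_1}$ and $L=\lceil K/\gamma\rceil$. It suffices to show that the risk is at least $ca^2$, because $a^2\ge c\gamma^{2\alpha}K^{-2\alpha}$.

The symbol $\Gamma$ denotes a factor of the form $C(\lambda\gamma)^C$, whose exponent does not depend on $c_1$. Take $c_1$ small and the constant $C$ in the theorem large, so that the finitely many such factors below are at most $\Lambda^{1/(10p)}$. As $\Lambda\le B_{**}\le K^{p-1}$, they are also at most $K^{1/10}$. In particular, $L\to\infty$.

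We condition on the public seed. All bounds are uniform in its value.

**Step 1: The cost with a known index.** Suppose $B\le\min(n,K)/\Lambda$. Take $b$ to be the first coordinate vector, and retain the $L$ coordinates of $\phi_b$ that are nonzero on the cube. Consider $F=\theta^\top\phi_b$ with $\theta\in[-a,a]^L$.

The score of the transcript is a sum of $m$ orthogonal increments. The $k$-th is the conditional expectation, given $Z^k$, of machine $k$'s score $\sum_i\varepsilon_i\phi_b(X_i)$. By Lemma A.2(i) and (ii), the trace $\mathcal J$ of the Fisher information is at most $CmB(n/L+\lambda)$.

For the product cosine-squared prior, the van Trees inequality (Gill and Levit, 1995) states that

$$\mathbb E\|\widehat\theta-\theta\|^2\ge \frac{L^2}{\sup_\theta\mathcal J+\pi^2L/a^2}.$$

Here $\mathcal Ja^2/L\le\Gamma B(1/K+1/n)=o(1)$. The squared distance between two regression functions is a constant times $\|\theta-\theta'\|^2/L$. After projecting $\widehat F$ onto their span, we conclude that the risk is at least $ca^2$.

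This proves both parts whenever the relevant maximum is attained by $\min(n,K)$. Since $B_3\le n$, in the remaining cases we have $n>K$ and $B\le\min(B_1,B_3)/\Lambda$. In part (i) we also have $B\le B_2/\Lambda$. Write

$$\zeta=BK/n,\qquad \nu=n/K^p,\qquad t=(n/B)^{1/p}\ge1.$$

The bounds involving $B_1$ and $B_3$ give

$$\zeta\nu\le\Lambda^{-1},\qquad \zeta^2t/K\le\Lambda^{-1},\qquad \zeta t/K\le\Lambda^{-1/2}. \tag{9}$$

In part (i), the bound involving $B_2$ gives

$$\zeta^2\nu\le\Lambda^{-2}. \tag{10}$$

Moreover, $mBa^2\le\Gamma\zeta$ and $na^2\le\Gamma K/m\le\lambda^{-2}$.

**Step 2: Stopping the transcript.** Draw $\sigma$ from $\pi_0$. Let $P_b$ be the resulting law for a fixed $b$, and let $P_0$ be the law under $F=0$. Write $M_{b,k}$ for their likelihood ratio on $Z^k$, and $\pi_{b,k}$ for the posterior of $\sigma$ given $b$ and $Z^k$.

For a threshold $H\ge1$, let $\tau_b$ be the first $k$ at which

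$$M_{b,k}>2\quad\text{or}\quad \mathrm{KL}(\pi_{b,k}\|\pi_0)>H,$$

with $\tau_b=\infty$ if there is none. Let $P_b^\tau$ and $P_0^\tau$ be the laws of the transcript stopped at $\tau_b\wedge m$. Define

$$U=\int\mathbb E_{P_b}\mathrm{KL}(\pi_{b,\tau_b\wedge m}\|\pi_0)\,db,\qquad V=\int\mathrm{KL}(P_b^\tau\|P_0^\tau)\,db.$$

The event that the stopped likelihood ratio exceeds 2 has $P_b$-probability at most $2\,\mathrm{TV}(P_b^\tau,P_0^\tau)$. Also,

$$\mathrm{TV}(P_b,P_0)\le\mathrm{TV}(P_b^\tau,P_0^\tau)+P_b(\tau_b<\infty),$$

where total variation refers to the transcript. The inequalities of Pinsker and Markov now give

$$\int P_b(\tau_b<\infty)\,db\le\sqrt{2V}+\frac UH,\qquad \int\mathrm{TV}(P_b,P_0)\,db\le3\sqrt{V/2}+\frac UH. \tag{11}$$

Let $q_F^k$ be the law of $Z_k$ given $Z^{k-1}$. The quantity $U$ is the average mutual information between $\sigma$ and the stopped transcript. On $\{k\le\tau_b\}$ we have $M_{b,k-1}\le2$. The chain rule and $\mathrm{KL}\le\chi^2$ therefore give

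$$U\le2\sum_k\mathbb E_0\int\mathbf 1\{k\le\tau_b\}\,\mathbb E_{\sigma\sim\pi_{b,k-1}}\chi^2(q^k_{F_{b,\sigma}}\|q_0^k)\,db.$$

For fixed $F$, machine $k$'s sample is independent of the past. Lemma A.3 thus applies for each value of $Z^{k-1}$, and

$$U\le\Gamma_0\zeta(H\nu+1)+o(1)$$

for a factor $\Gamma_0\ge1$ that does not depend on $H$. Choose $H=\lambda\Gamma_0(1+\zeta)$. By (9), $U/H=o(1)$. Also $\zeta^2\le K$, so

$$H^2\le\Gamma K,\qquad H/L=o(1). \tag{12}$$

**Step 3: The divergence of the stopped transcript.** Fix $Z^{k-1}$ and a direction $b$ with $k\le\tau_b$. Let $\bar\sigma_b$ and $\Sigma_b$ be the first and second moments of $\pi_{b,k-1}$. The posterior predictive likelihood ratio of machine $k$'s sample is

$$\mathbb E_{\pi_{b,k-1}}\mathcal L_\mu=1+a\,\bar\sigma_b^\top\sum_iY_i\phi_b(X_i)+R_b,$$

which defines $R_b$.

Let $\mu,\mu'$ come from two independent posterior draws, evaluated at the same design. Since $|\mu^\top\mu'|\le1$, a Gaussian moment calculation gives

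$$\begin{aligned}\mathbb E_0R_b^2&=\mathbb E\big[e^{\mu^\top\mu'}-1-\mu^\top\mu'\big]\le\mathbb E(\mu^\top\mu')^2\\&\le na^4+n^2a^4\,\mathrm{tr}(G_b\Sigma_bG_b\Sigma_b)\\&\le na^4+Cn^2a^4(L+H^2)/L^2.\end{aligned}$$

The last inequality uses Lemma A.2(iii). By (12) and $n>K$, the sum of these bounds over the machines is at most $\Gamma K/m\le\Gamma/\Lambda$.

Let $\mathbf s_b$ be as in Lemma A.4 for the $k$-th message rule. The chain rule and $\mathrm{KL}\le\chi^2$ yield

$$V\le2a^2\sum_k\int\mathbb E_{P_b}\Big[\mathbf 1\{k\le\tau_b\}\,\mathbb E_0\big[(\bar\sigma_b^\top\mathbf s_b)^2\,\big|\,Z^{k-1}\big]\Big]db+\Gamma/\Lambda. \tag{13}$$

Change the law of the past from $P_b$ to $P_0$, at the cost of a factor 2. For each fixed past, apply Lemma A.4 with

$$\Xi_b=\mathbf 1\{k\le\tau_b\}\,\bar\sigma_b\bar\sigma_b^\top,\qquad \kappa=\kappa'=2H.$$

In part (i), (9) and (10) give

$$V\le\Gamma\zeta(1+\zeta)(\nu+t/K)+\Gamma/\Lambda=o(1).$$

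**Step 4: Conclusion of part (i).** By (11), $\int\mathrm{TV}(P_b,P_0)\,db=o(1)$. Let $X_0$ be a uniform test point, included in the seed, and let $\widehat y$ be any prediction of $F(X_0)$. This covers the choice $\widehat y=\widehat F(X_0)$.

The number $h=|F_{b,\sigma}(X_0)|\le a$ does not depend on the signs $\sigma$. Given $b$ and the seed,

$$\mathbb E_0\widehat y^{\,2}+\mathbb E_{P_b}\big(\widehat y-F_{b,\sigma}(X_0)\big)^2\ge\mathbb E_0\widehat y^{\,2}+\mathbb E_{P_b}(|\widehat y|-h)^2\ge\frac{h^2}2\{1-\mathrm{TV}(P_b,P_0)\}.$$

The average of $h^2$ over $X_0$ is $a^2\,\mathrm{tr}\,G_b\ge ca^2$. Averaging the display over $b$ and the seed shows that the risk is at least $c'a^2$. This proves part (i) and Remark 4.2.

**Step 5: Two rounds.** Let the first round contain $m_1$ machines. Apply Steps 2 and 3 to that round alone. Inequality (13) and the bound $U/H=o(1)$ did not use (10), so they remain valid.

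First-round message rules do not depend on the past. We may therefore average over the past in (13) *before* applying Lemma A.4, taking

$$\Xi_b=\mathbb E_{P_b}\big[\mathbf 1\{k\le\tau_b\}\,\bar\sigma_b\bar\sigma_b^\top\big].$$

Its trace is still at most $2H$. But $\bar\sigma_b$ is a conditional expectation of $\sigma$, so $\Xi_b\preceq\mathbb E\sigma\sigma^\top=\mathrm{Id}$. We can now use $\kappa=1$, and (9) alone gives

$$V\le\Gamma\{\zeta\nu+\zeta(1+\zeta)t/K\}+\Gamma/\Lambda=o(1).$$

Let $\mathcal G_b$ be the event that neither threshold is crossed in the first round. By (11), $\int P_b(\mathcal G_b)\,db=1-o(1)$.

Given $b$, $\sigma$ and the first round, the second-round messages are independent. Their conditional information about $\sigma$ is at most

$$\sum_{k>m_1}\mathbb E_{\sigma\sim\pi_{b,m_1}}\chi^2(q^k_{F_{b,\sigma}}\|q_0^k).$$

On $\mathcal G_b$, change the law of the first round to $P_0$ and apply Lemma A.3, as in Step 2. The average of this sum over $b$ and $\mathcal G_b$ is $o(H)$. Adding the first-round divergence, which is at most $H$ on $\mathcal G_b$, gives

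$$\int\mathbb E_{P_b}\big[\mathbf 1_{\mathcal G_b}\mathrm{KL}(\pi_{b,m}\|\pi_0)\big]db\le2H.$$

Finally, reveal $b$ to the server, and let $\widetilde\sigma_b$ be the final posterior mean. The smallest posterior expected loss is

$$a^2\sum_j(G_b)_{jj}(1-\widetilde\sigma_{b,j}^2)\ge a^2\big(c-C\|\widetilde\sigma_b\|^2/L\big).$$

The proof of Lemma A.2(iii) gives $\|\widetilde\sigma_b\|^2\le2\,\mathrm{KL}(\pi_{b,m}\|\pi_0)$. Integrating over $\mathcal G_b$ and $b$, the Bayes risk is at least $a^2\{c-o(1)-CH/L\}$. By (12), this is at least $c'a^2$, which proves part (ii). $\square$
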